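\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{:=}
\newcommand{\Poly}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\epsilon}

\title{On the Dimension of Universal Minkowski Classes:\\ The Cost of Polytopes in Convex Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many decision variables a Minkowski class needs in order to approximate every compact convex set in $\R^d$ to relative accuracy $\eps$. For classes of polytopes in dimension $d\geq3$, the answer is $\eps^{-2(d-2)+o(1)}$, with no restriction on the number of facets and vertices. For classes of arbitrary convex sets, it is $\Theta(\eps^{-(d-1)})$. Polytopes therefore achieve the best possible exponent up to dimension three and in no higher dimension. Both rates are attained with about as many constraints as variables: linear inequalities in the first case, and matrix inequalities of fixed size in the second. In control, the constructions yield convex programs of these sizes whose solutions are certified, nearly optimal robust control invariant sets.
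\end{abstract}

\noindent\textit{Keywords:} Minkowski Classes, Polytopic Control, Convex Optimization, Lower Bounds

\section{Introduction}

Many problems in robust control have a convex set as their decision variable. Invariant sets and tubes for linear systems are typical examples, and the corresponding design problems are convex with respect to Minkowski addition. A discretization inherits this convexity if it restricts the decision variable to a Minkowski class, that is, to a family of sets that is closed under addition and nonnegative scaling. Homothetic sets, zonotopes with fixed generator directions, and configuration-constrained polytopes~\cite{Villanueva2024} are all of this kind.

Houska, M\"uller, and Villanueva~\cite{HMV} recently proved that this restriction is compatible with arbitrary accuracy. For every $\eps>0$, they construct a class of configuration-constrained polytopes that approximates all compact convex sets to relative accuracy $\eps$. The resulting classes are large. Their bound on the size of a configuration enclosure, applied to an $\eps$-net of facet normals, guarantees $O(\eps^{-(d-1)^3})$ parameters, which is $O(\eps^{-8})$ for $d=3$ and $O(\eps^{-27})$ for $d=4$. They leave the efficient construction of universal classes open.

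A template with many facets, however, need not lead to an optimization problem with many variables. One may confine the facet offsets to a subspace, as proposed for tube model predictive control in~\cite{Badalamenti2025}. For instance, a zonotope with $n$ generators can have $\Theta(n^{d-1})$ facets, yet it is described by $n$ nonnegative numbers and a center. One may also give up polytopes altogether. What cannot be reduced is the \emph{dimension} of the class, which is the number of variables in its smallest linear parameterization.

This leads to two questions. How small can the dimension of a universal Minkowski class be? And does the decision to work with polytopes increase it? The purpose of this paper is to answer both. The optimal exponents $\alpha$ in the growth law $\eps^{-\alpha+o(1)}$ turn out to be as follows.
\begin{center}
\begin{tabular}{l|cccc|c}
 & $d=2$ & $d=3$ & $d=4$ & $d=5$ & $d\geq3$\\
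\hline
Minkowski classes of polytopes & $1$ & $2$ & $4$ & $6$ & $2(d-2)$\\
arbitrary Minkowski classes & $1$ & $2$ & $3$ & $4$ & $d-1$
\end{tabular}
\end{center}
In high dimensions, the use of polytopes thus almost squares the number of variables, and no choice of template can prevent this.

\subsection{Background and Related Work}

A single convex body of unit diameter can be approximated within $\eps$ by a polytope with $O(\eps^{-(d-1)/2})$ facets, and the metric entropy of bounded families of convex bodies is of at most this order~\cite{Dudley1974,Bronshtein1976}. These approximations are nonlinear. Rieger's Galerkin spaces of polytopes with prescribed facet or vertex normals~\cite{Rieger2021,Rieger2026} have polyhedral parameter cones, and $O(\eps^{-(d-1)})$ facet normals suffice for accuracy $\eps$. These spaces are in general not closed under Minkowski addition. The families of polytopes that do have this property are governed by McMullen's type cones~\cite{McMullen1973}, which appear in control as configuration cones~\cite{Villanueva2024,HMV}.

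A parallel literature treats variational problems under a convexity constraint. Chon\'e and Le Meur~\cite{Chone2001} showed that convex piecewise linear functions on regular grids are not dense among convex functions. Remedies include semidefinite constraints on discrete Hessians~\cite{Aguilera2009}, relaxed convexity constraints with error bounds~\cite{Merigot2014}, adaptive anisotropic stencils~\cite{Mirebeau2016}, and higher-order elements~\cite{Wachsmuth2017}. Support functions have been expanded in Fourier series under exact semidefinite constraints~\cite{Bayen2012}, and in spherical harmonics with convexity imposed at sample points~\cite{Antunes2022}. Sampling alone does not guarantee that the result is a support function.

In approximation theory, the quantity studied here is a shape-preserving width. For functions of one variable, such widths were analyzed by Konovalov and Leviatan~\cite{Konovalov2003}. Ordinary Kolmogorov widths are known for multivariate convex functions in $L^1$~\cite{Konovalov2010} and for rectified linear ridge functions in $L^2$~\cite{Siegel2024}. The latter result gives the lower bound $\alpha\geq2(d-1)/3$ in our setting. Bounds of this kind cannot distinguish polytopes from other convex sets.

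\subsection{Contributions and Scope}

The main contribution is Theorem~\ref{thm::poly}, which identifies the exponent $2(d-2)$ for Minkowski classes of polytopes. Its lower bound holds for every template and every restriction of the offsets. Its upper bound comes from a class whose parameter cone has about as many inequalities as variables. Theorem~\ref{thm::general} determines the optimal dimension of arbitrary Minkowski classes up to a constant factor, again with a matching number of constraints. Section~\ref{sec::applications} applies both constructions to robust control invariance. It also answers a question from~\cite{HMV} by showing that adversarial convex bodies can be chosen to be polytopes with few vertices.

All results concern fixed $d$ and $\eps\to0$. For polytopes, a factor $\eps^{-o(1)}$ remains between the upper and lower bounds. We count variables and constraints, and we make no claim about the number of facets of the polytopes in our construction.

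\subsection{Notation}

We write $\mathfrak C^d$ for the nonempty compact convex subsets of $\R^d$, $d_{\mathrm H}$ for the Hausdorff distance, $\mathbb B$ for the closed unit ball, and $|\cdot|$ for the Euclidean or Frobenius norm. The support function of $\mathbb Y\in\mathfrak C^d$ is $h_{\mathbb Y}(u)\defeq\max_{x\in\mathbb Y}u\cdot x$. It is additive in $\mathbb Y$, and $d_{\mathrm H}$ is the uniform distance between support functions on the unit sphere~\cite{Schneider2014}. The relation $a\lesssim b$ means $a\leq Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $d$. Throughout, $\eps>0$ is sufficiently small and $\ell\defeq\log(1/\eps)$.

\section{Minkowski Classes of Finite Dimension}

This section defines the dimension of a Minkowski class and relates it to configuration constraints.

\subsection{Linear Parameterizations}

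\begin{definition}
A Minkowski class is a closed family $\mathfrak X\subseteq\mathfrak C^d$ that is stable under Minkowski addition and nonnegative scaling. It is $\eps$-dense if every $\mathbb Y\in\mathfrak C^d$ satisfies $d_{\mathrm H}(\mathbb X,\mathbb Y)\leq\eps\,\diam(\mathbb Y)$ for some $\mathbb X\in\mathfrak X$. Its dimension is
\[
\dim(\mathfrak X)\ \defeq\ \dim\operatorname{span}\{\,h_{\mathbb X}\mid\mathbb X\in\mathfrak X\,\}.
\]
\end{definition}

The first two notions agree with those of~\cite{HMV}. The dimension is the least $n$ for which $\mathfrak X=\{\mathbb X_\theta\mid\theta\in\Theta\}$, where $\Theta\subseteq\R^n$ is a convex cone and $h_{\mathbb X_\theta}$ is linear in $\theta$. We call this a linear parameterization. By translation and scaling, a class that contains all singletons is $\eps$-dense as soon as it approximates every $\mathbb Y\in\mathfrak C^d$ with $\mathbb Y\subseteq\mathbb B$ within $\eps$.

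As in~\cite{HMV}, let $\Poly(A,b)\defeq\{x\mid Ax\leq b\}$. If $\Poly(A,\one)$ is a minimally represented polytope, its class $\mathfrak P(A,\one)$ of configuration-constrained polytopes consists of the sets whose support functions are linear on each cone of the normal fan of $\Poly(A,\one)$. Each such set $\mathbb X$ equals $\Poly(A,b)$ with $b_i=h_{\mathbb X}(A_i^\tr)$, and its vertices depend linearly on $b$; see~\cite{McMullen1973,HMV}.

\begin{lemma}\label{lem::structure}
For every linearly parameterized Minkowski class of polytopes $\{\mathbb X_\theta\mid\theta\in\Theta\}$, there are matrices $A$ and $T$ such that $\mathbb X_\theta=\Poly(A,T\theta)\in\mathfrak P(A,\one)$ for all $\theta\in\Theta$.
\end{lemma}

\textit{Proof.} Choose finitely many members whose support functions span all others. Let $\Poly(A,\one)$ be a minimal representation of a translate of the sum of these members and a cube. Every function in the span is linear on the normal cones of this sum. Define $T$ by $(T\theta)_i=h_{\mathbb X_\theta}(A_i^\tr)$. \qed

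\medskip
Finite-dimensional Minkowski classes of polytopes are thus configuration-constrained classes with restricted offsets.

\subsection{A Rank Inequality}

Both lower bounds use the following standard inequality, which is familiar from communication complexity; compare~\cite{Forster2002}.

\begin{lemma}\label{lem::rank}
Let $M(p,q)$ and $J(p,q)$ be square-integrable kernels, and suppose that the functions $M(p,\cdot)$ lie in a space of dimension $n$. If $\|J\|_{\mathrm{op}}$ denotes the $L^2$ operator norm, then
\[
\Bigl|\iint M\,\overline J\Bigr|\ \leq\ \sqrt n\,\|M\|_{L^2}\,\|J\|_{\mathrm{op}}.
\]
\end{lemma}

\textit{Proof.} The left side is at most $\|J\|_{\mathrm{op}}$ times the sum of the singular values of $M$. At most $n$ of these are nonzero, and their squares sum to $\|M\|_{L^2}^2$. \qed

\section{Optimal Universal Classes}

The main results can now be stated.

\begin{theorem}[Classes of polytopes]\label{thm::poly}
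Let $d\geq3$.
\begin{enumerate}[label=(\alph*)]
\item Every $\eps$-dense Minkowski class of polytopes has dimension at least $\eps^{-2(d-2)}/\log^C(1/\eps)$.
\item For every $\eta>0$ and all sufficiently small $\eps$, there is an $\eps$-dense Minkowski class
\[
\{\,\Poly(A,T\theta)\mid E\theta\leq0\,\}\ \subseteq\ \mathfrak P(A,\one),
\]
linearly parameterized by $\theta$, in which $E$ has at most $\eps^{-2(d-2)-\eta}$ rows and columns.
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary classes]\label{thm::general}
Let $d\geq2$.
\begin{enumerate}[label=(\alph*)]
\item Every $\eps$-dense Minkowski class has dimension at least $c\,\eps^{-(d-1)}$.
\item There is an $\eps$-dense Minkowski class with a linear parameterization whose cone is defined by $O(\eps^{-(d-1)})$ linear matrix inequalities of size $(d-1)\times(d-1)$ in $O(\eps^{-(d-1)})$ variables.
\end{enumerate}
\end{theorem}

For $d=2$, polygons with $O(1/\eps)$ equally spaced normals form an $\eps$-dense Minkowski class~\cite{HMV,Rieger2021}. This accounts for the remaining entry of the table in the introduction.

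\subsection{Outline of the Main Technical Idea}

The Hessian of the support function of a polytope is a sum of rank-one measures, one for each edge. A positive semidefinite matrix usually has many decompositions into rank-one terms, but a polytope singles out one of them, and this choice is linear under Minkowski addition. A class of polytopes must therefore parameterize a measure on pairs of normal and edge directions, in addition to the support function.

For the lower bound, we show that the edge measures of approximate triangles carry almost independent information about the planes of these triangles. The planes form a Grassmannian of dimension $2(d-2)$, which explains the exponent. For the upper bound, we prove a converse: any linear choice of rank-one decompositions for a family of smooth Hessians can be converted into a linear family of polytopes. We then construct such a choice with few parameters.

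\subsection{Linear Approximation by Polytopes}

The gap between the two theorems also has a qualitative consequence.

\begin{corollary}\label{cor::linear}
For every $d\geq4$ there is an $\eps>0$ such that no additive and positively homogeneous map $\Pi$ from $\mathfrak C^d$ to the polytopes satisfies $d_{\mathrm H}(\Pi\mathbb Y,\mathbb Y)\leq\eps\,\diam(\mathbb Y)$ for all $\mathbb Y$.
\end{corollary}

\textit{Proof.} Apply $\Pi$ to the class of Theorem~\ref{thm::general}(b). The image spans a space of piecewise linear functions of dimension $O(\eps^{-(d-1)})$. Its closure is therefore a $3\eps$-dense Minkowski class of polytopes of that dimension. As $2(d-2)>d-1$, this contradicts Theorem~\ref{thm::poly}(a) for small $\eps$. \qed

\section{Arbitrary Minkowski Classes}

We begin with Theorem~\ref{thm::general}, whose lower bound is a simple model for the argument of Section~\ref{sec::lower}.

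\subsection{Proof of Theorem~\ref{thm::general}(a)}

Let the class have dimension $n$, and put $k=d-1$. For $x=(x',x_k)\in[-1,1]^k$ and $p=(p',p_k)\in[-\frac1{2k},\frac1{2k}]^k$, define
\[
t(p,x)\ \defeq\ x_k-p_k+p'\cdot x'.
\]
The segment from $0$ to $(p',1,-p_k)$ has the support value $t_+=\max\{t,0\}$ in the direction $(x,1)$. Choose a member $\mathbb X_p$ of the class within $O(\eps)$ of this segment, piecewise constant in $p$. The function $g_p(x)\defeq h_{\mathbb X_p}(x,1)$ is convex and $O(1)$-Lipschitz. For a small $\delta>0$, let
\[
M(p,x)\ \defeq\ g_p(x',x_k+\delta)-2g_p(x)+g_p(x',x_k-\delta).
\]
The functions $M(p,\cdot)$ lie in a space of dimension $n$, and $M=(\delta-|t|)_++O(\eps)$. Convexity and the Lipschitz bound give $0\leq M\lesssim\delta$ and $\int M\dd x_k\lesssim\delta^2$. Hence, $\|M\|_{L^2}^2\lesssim\delta^3$.

Let $J(p,x)\defeq\psi(t/\delta)$, where $\psi$ equals $(-1)^j\binom kj$ on $[j,j+1)$ for $j=0,\ldots,k$ and vanishes elsewhere. Since $|t-x_k|\leq\frac12$, integration in $x_k$ gives $\iint MJ\geq c\delta^2-C\eps\delta$. This is $\gtrsim\delta^2$ if $\delta$ is a large constant multiple of $\eps$.

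To bound $\|J\|_{\mathrm{op}}$, extend $J$ to $\R^k\times\R^k$ by the same formula and take the Fourier transform in the last coordinate. At frequency $s$, the operator becomes a Fourier transform in the other $k-1$ coordinates, rescaled by $s$ and multiplied by a number of modulus $\delta|\widehat\psi(\delta s)|$. As $|\widehat\psi(s)|\leq\min\{|s|,2\}^k$, we obtain
\[
\|J\|_{\mathrm{op}}\ \leq\ \sup_{s\neq0}\ \delta\,|\widehat\psi(\delta s)|\,(2\pi/|s|)^{(k-1)/2}\ \lesssim\ \delta^{(k+1)/2}.
\]
Lemma~\ref{lem::rank} yields $\delta^2\lesssim\sqrt n\,\delta^{3/2}\delta^{(k+1)/2}$, that is, $n\gtrsim\eps^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm::general}(b)}

Averaging over rotations is a classical way to smooth convex bodies~\cite[Ch.~3]{Schneider2014}. We show that a second averaging step turns sampled convexity constraints into an exact certificate. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, restricted to the unit sphere. It has dimension $O(m^{d-1})$. Let $\mathrm dR$ be the Haar probability measure on $SO(d)$.

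We first observe that, for a polynomial $q$ of degree at most $m$ in the entries of $R$ and a unit vector $u$,
\begin{equation}\label{eq::push}
\text{the image of $q(R)\dd R$ under $R\mapsto Ru$ has a density in $\mathcal P_m$.}
\end{equation}
Indeed, it suffices to show $\int q(R)Y(Ru)\dd R=0$ for all spherical harmonics $Y$ of degree $j>m$. These are spanned by the functions $(v_1+\mathrm iv_2)^j$ in all orthonormal coordinate systems. Replace $R$ by $R_tR$, where $R_t$ rotates the first two coordinates by the angle $t$. Then $Y$ acquires the factor $e^{\mathrm ijt}$, while $q(R_tR)$ is a trigonometric polynomial of degree at most $m$. The average over $t$ vanishes.

Next, put $L=\lceil1/\eps\rceil$ and $m=d^2L$, and define a probability density of Jackson type by
\[
\kappa(R)\ \propto\ \left(\frac{\sin(Lt/2)}{\sin(t/2)}\right)^{2d^2},\qquad\cos t=\frac{\operatorname{trace}(R)}{d},\quad t\in[0,\pi].
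\]
It is a polynomial of degree at most $m$ in $R$. We have $|R-I|\asymp t$, and the set $\{t\leq s\}$ has measure $\asymp s^{d(d-1)/2}$ for $s\leq\pi$. The quotient of sines is $O(\min\{L,1/t\})$, and it is $\asymp L$ for $t\leq1/L$. Consequently, $\int\kappa(R)|R-I|\dd R\lesssim\eps$. The operator
\[
\mathcal Sf(u)\ \defeq\ \int\kappa(R)f(Ru)\dd R
\]
thus maps the support function of a set $\mathbb Y\subseteq\mathbb B$ to that of a set in $\mathbb B$ within $O(\eps)$ of $\mathbb Y$. It is self-adjoint on the sphere, since $\kappa(R)=\kappa(R^\tr)$, and it annihilates harmonics of degree above $m$ by~\eqref{eq::push}. Its range therefore lies in $\mathcal P_m$.

For $f\in\mathcal P_m$, let $H_f(v)$ be the Hessian of the positively homogeneous extension of $f$ at the unit vector $v$. Its entries belong to $\mathcal P_{m+2}$, and $H_f(v)v=0$. Choose a cubature rule on the sphere with positive weights and $O(m^{d-1})$ nodes $v_j$ that is exact on $\mathcal P_{2m+4}$. Such a rule exists by Carath\'eodory's theorem. Define
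\[
\Theta\ \defeq\ \{\,f\in\mathcal P_m\mid H_f(v_j)\succeq0\text{ on }v_j^\perp\text{ for all }j\,\}.
\]
Fix a unit vector $u$ and $\xi\in\R^d$. By~\eqref{eq::push}, the image of $\kappa(R)(R\xi)(R\xi)^\tr\dd R$ under $R\mapsto Ru$ has a density $W(v)\succeq0$ with entries in $\mathcal P_{m+2}$. For $f\in\Theta$,
\[
\xi^\tr H_{\mathcal Sf}(u)\,\xi\ =\ \int\operatorname{trace}\bigl(W(v)H_f(v)\bigr)\dd v\ \geq\ 0,
\]
because the cubature rule evaluates this integral exactly. Hence, $\mathcal S\Theta$ is a convex cone of support functions.

If $f\in\Theta$ and $\mathcal Sf=0$, then $\int\operatorname{trace}H_f=(d-1)\int f=0$. All $H_f(v_j)$ then vanish, so that $-f\in\Theta$. Thus, $\Theta\cap\ker\mathcal S$ is a subspace, which implies that $\mathcal S\Theta$ is closed. It contains all linear functions, on which $\mathcal S$ is invertible for small $\eps$. Finally, for $\mathbb Y\subseteq\mathbb B$, the function $\mathcal Sh_{\mathbb Y}$ lies in $\Theta$, and $\mathcal S^2h_{\mathbb Y}$ is within $O(\eps)$ of $h_{\mathbb Y}$. Rescaling $\eps$ completes the proof. \qed

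\section{Edge Measures}\label{sec::lower}

This section proves Theorem~\ref{thm::poly}(a). The case $d=3$ follows from Theorem~\ref{thm::general}(a). We assume $d\geq4$, put $m\defeq d-3$ and $D\defeq2m+2=2(d-2)$, and fix an $\eps$-dense Minkowski class of polytopes of dimension $n$.

\subsection{Definition and Basic Properties}

We use directions of the form $(y,z,1)$ with $y\in\R^2$ and $z\in\R^m$. For a polytope $\mathbb X$, the function $g(y,z)\defeq h_{\mathbb X}(y,z,1)$ is convex and piecewise affine. Its gradient jumps across finitely many cells of codimension one, called walls, which correspond to edges of $\mathbb X$. Discard the walls whose jump has no $y$-component. For each remaining wall $F$, write the jump as $\pm j_F(\nu_F,\zeta_F)$ with $j_F>0$, a unit vector $\nu_F\in\R^2$, and $\zeta_F\in\R^m$. Let $F_z\defeq\{y\mid(y,z)\in F\}$. The \emph{edge measure} $\lambda_g$, on the space of points $Z=(y,z,\nu,\zeta)$, is given by
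\[
\int f\dd\lambda_g\ \defeq\ \int_{\R^m}\sum_F\frac{j_F}2\sum_\pm\int_{F_z}f(y,z,\pm\nu_F,\pm\zeta_F)\dd y\dd z,
\]
where the inner integral is with respect to length. This is a coordinate version of a flag measure; compare~\cite{Hug2013}. Three properties follow directly from the definition.
\begin{enumerate}[label=(E\arabic*)]
\item The map $g\mapsto\lambda_g$ is additive and positively homogeneous. The edge measures of our class therefore span a space of dimension at most $n$.
\item The $(y,z)$-marginals of $\nu\nu^\tr\lambda_g$ and $\lambda_g$ are the distributional derivatives $\nabla_y^2g$ and $\Delta_yg$. The marginal of $|\zeta|^2\lambda_g$ is at most $\Delta_zg$.
\item For $p=(a,B)\in\R^2\times\R^{2\times m}=\R^D$, let $g^p(y,z)\defeq g(y+a+Bz,z)$. Then $\lambda_{g^p}$ is the image of $\lambda_g$ under the shear
\[
\sigma_p(Z)\ \defeq\ (y-a-Bz,\ z,\ \nu,\ \zeta+B^\tr\nu),
\]
and $\sigma_p\circ\sigma_q=\sigma_{p+q}$.
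\end{enumerate}

Identify $\R^2$ with $\mathbb C$ and write $\nu^\perp\defeq\mathrm i\nu$. Let $\tau_\omega(y)$ be the support function of the planar triangle with vertices $e^{\mathrm i(\omega+2\pi j/3)}$, $j=0,1,2$. It is linear on each component of the complement of $\Gamma_\omega$, the union of the three rays opposite to these vertices. For $|p|\leq1$, the function $\tau_\omega(y-a-Bz)$ comes from a triangle of bounded size in $\R^d$. By approximating the triangles belonging to an $\eps$-net of parameters, we obtain functions $g_{p,\omega}$ from finitely many members of the class, measurable in $(p,\omega)$, such that $g=g_{p,\omega}^p$ satisfies
\begin{equation}\label{eq::approx}
g\text{ is convex and $O(1)$-Lipschitz},\qquad|g(y,z)-\tau_\omega(y)|\lesssim\eps\quad\text{for }|y|\leq10,\ |z|\leq2.
\end{equation}
The same holds for $g=g_{p,\omega}^q$ if $|q-p|\leq\eps$. For fixed $y$, the function $g(y,\cdot)$ is convex with oscillation $O(\eps)$, so its Laplacian has mass $O(\eps)$ on $\{|z|\leq1\}$. By~(E2), every Borel set $S\subseteq\{|y|\leq10\}$ thus satisfies
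\begin{equation}\label{eq::tilt}
\int_{y\in S,\ |z|\leq1}|\zeta|^2\dd\lambda_g\ \lesssim\ \eps\operatorname{area}(S).
\end{equation}

\subsection{A Test for the Plane of a Triangle}

Fix real functions $b$ on $\R$, $\phi$ on $\R^{1+m}$, and $w$ on $\R^D$, each bounded in modulus by $C\exp(-c|x|^{1/2})$, with the following properties:
\begin{itemize}
\item $b$ is odd, $\int_0^\infty b\neq0$, and $\widehat b$ is supported in $\{1\leq|s|\leq2\}$;
\item $\phi(0)=1$, $w\geq1$ on the ball of radius $2$, and $\widehat\phi$ and $\widehat w$ are supported in the unit ball.
\end{itemize}
Fourier transforms of bump functions of Gevrey class $2$ provide such functions~\cite[Sec.~1.3]{Hormander1990}. In particular, $b$ can be taken as the sine transform of a nonnegative bump supported in $[1,2]$. Let $\chi$ be a continuous function on $\R^m$ with compact support in the open unit ball and nonzero integral. For $\eps\leq\delta\leq1$, define
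\[
\Psi_\delta(Z)\ \defeq\ \mathrm i\,\nu^3\,\chi(z)\ b\Bigl(\frac{\nu^\perp\cdot y}\delta\Bigr)\,\phi\Bigl(\frac{\nu\cdot y}\delta,\frac\zeta\delta\Bigr),
\]
where $\nu^3$ is a complex power and the dot is the real inner product. Since $b$ is odd, this function has integral zero along a complete wall. It responds to walls that end near $y=0$.

Write the rays of $\Gamma_\omega$ as $\{t\nu_j^\perp\mid t\geq0\}$. Then $\mathrm i\nu_j^3=e^{3\mathrm i\omega}$ for all three rays, and the gradient of $\tau_\omega$ jumps by $\pm\sqrt3\,\nu_j$. After multiplying $\chi$ by a real constant, we therefore have
\begin{equation}\label{eq::exact}
\int\Psi_1\dd\lambda_{\tau_\omega}\ =\ 2e^{3\mathrm i\omega}.
\end{equation}
With $\Omega\defeq\{Z\mid|y|\leq3,\ |z|\leq1\}$, define for $|p|\leq1$ and $q\in\R^D$
\[
M(p,q)\ \defeq\ \frac{w(q)}{2\pi}\int_0^{2\pi}e^{-3\mathrm i\omega}\int_\Omega\Psi_\delta(\sigma_qZ)\dd\lambda_{g_{p,\omega}}(Z)\dd\omega.
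\]
By~(E1), the functions $M(p,\cdot)$ lie in a complex space of dimension at most $n$. We first show that $M$ is large near the diagonal.

\begin{lemma}\label{lem::diagonal}
If $\delta$ is a sufficiently large constant multiple of $\eps$, then $\operatorname{Re}M(p,q)\geq\delta$ whenever $|p|\leq1$ and $|q-p|\leq\eps$.
\end{lemma}

\textit{Proof.} It suffices to show that the inner integral equals $\delta(2e^{3\mathrm i\omega}+o(1))$, uniformly as $\delta\to0$ and $\eps/\delta\to0$. Consider any such sequence of parameters. We may assume $\omega\to\omega_0$. Put $g=g_{p,\omega}^q$ and $\widetilde g(y,z)\defeq g(\delta y,z)/\delta$. The measure $\delta\lambda_{\widetilde g}$ is the image of $\lambda_g$ under division of $y$ and $\zeta$ by $\delta$. By~(E3), the inner integral is thus $\delta\int\Psi_1\dd\lambda_{\widetilde g}$, taken over a region that contains $\{|y|\leq1/(2\delta),\ |z|\leq1\}$.

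By~\eqref{eq::approx}, $\widetilde g\to\tau_{\omega_0}$ locally uniformly for $|z|\leq2$. On $\{|y|\leq R,\ |z|\leq1\}$, the measure $\lambda_{\widetilde g}$ has mass $O(R)$, because $\widetilde g$ is $O(1)$-Lipschitz in $y$. For fixed $R$, the integral of $|\zeta|^2$ over this set is $O(R^2\eps/\delta)\to0$ by~\eqref{eq::tilt}. Along a subsequence, $\lambda_{\widetilde g}$ therefore converges on $\{|z|<1\}$, against bounded continuous functions with compact support in $(y,z)$, to a nonnegative measure $\lambda$. This limit is concentrated on $\zeta=0$ and is invariant under $\nu\mapsto-\nu$.

By~(E2), the marginal of $\nu\nu^\tr\lambda$ is $\nabla_y^2\tau_{\omega_0}$. The latter is carried by the three open rays and is proportional to $\nu_j\nu_j^\tr$ on the $j$th ray. Hence, $(\nu\cdot\nu_j^\perp)^2$ has $\lambda$-integral zero there, which forces $\nu=\pm\nu_j$ and $\lambda=\lambda_{\tau_{\omega_0}}$. The decay of $\Psi_1$ and the mass bound $O(R)$ control the region of large $|y|$ uniformly. The claim now follows from~\eqref{eq::exact}. \qed

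\medskip
From now on, $\delta\asymp\eps$ is fixed as in Lemma~\ref{lem::diagonal}.

\subsection{Almost Orthogonality}

Fix $|p|\leq1$. Let $\overline\lambda$ be the average over $\omega$ of the edge measures of $g_{p,\omega}^p$, restricted to $\{|y|\leq5,\ |z|\leq1\}$. It has mass $O(1)$ and is of the form $\int\overline\lambda_z\dd z$. Put $\beta(Z)\defeq\delta+|\zeta|$. Averaging spreads the mass of the three walls over the $y$-plane, as the next lemma shows.

\begin{lemma}\label{lem::mass}
For almost every $z$ and every Borel set $S\subseteq\{|y|\leq5\}$ with $\delta$-neighborhood $S^\delta$,
\begin{equation}\label{eq::mass1}
\overline\lambda_z(\{y\in S\})\ \lesssim\ \ell\int_{S^\delta}\frac{\mathrm dy}{\delta+|y|}.
\end{equation}
Moreover,
\begin{equation}\label{eq::mass2}
\int\frac{\beta}{\delta+|y|}\dd\overline\lambda\ \lesssim\ \ell^2\delta.
\end{equation}
\end{lemma}

\textit{Proof.} Let $g=g_{p,\omega}^p$, $|y|\leq6$, and $r=r_\omega(y)\defeq\delta+\dist(y,\Gamma_\omega)$. Direct integration gives
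\begin{equation}\label{eq::average}
\int_0^{2\pi}\frac{\mathrm d\omega}{r_\omega(y)}\ \lesssim\ \frac\ell{\delta+|y|}.
\end{equation}
We claim that, for $|z|\leq1$ and $\rho\leq r/8$,
\begin{equation}\label{eq::disk}
\Delta_yg(\cdot,z)\text{ has mass $O(\delta\rho/r)$ on the disk of radius $\rho$ around $y$.}
\end{equation}
If $r\leq2\delta$, this follows from the divergence theorem and the Lipschitz bound. Otherwise, $\tau_\omega$ is linear on the disk of radius $r/2$ around $y$. There, $g-\tau_\omega$ is convex and $O(\eps)$, so it is $O(\eps/r)$-Lipschitz on the disk of radius $r/4$. The divergence theorem again gives~\eqref{eq::disk}.

Taking $\rho=\delta/8$ and using~\eqref{eq::average}, we find that $\overline\lambda_z$ gives mass $O(\ell\delta^2/(\delta+|y|))$ to the disk of radius $\delta/8$ around $y$. Integration over $y\in S^\delta$ proves~\eqref{eq::mass1}.

Next, take $\rho=r/8$. We have $\beta\leq2r+|\zeta|^2/r$. By~\eqref{eq::disk} and~\eqref{eq::tilt}, the $\lambda_g$-integral of $\beta$ over this disk and $|z|\leq1$ is $O(\delta r)$, which is $O(\delta/r)$ times the area of the disk. Both $r_\omega$ and $\delta+|y|$ are constant up to bounded factors on the disk, as they are $1$-Lipschitz and $r\leq\delta+|y|$. Covering $\{|y|\leq5\}$ by such disks with bounded overlap gives
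\[
\int_{|y|\leq5,\ |z|\leq1}\frac{\beta}{\delta+|y|}\dd\lambda_g\ \lesssim\ \delta\int_{|y|\leq6}\frac{\mathrm dy}{r_\omega(y)\,(\delta+|y|)}.
\]
Averaging with~\eqref{eq::average} proves~\eqref{eq::mass2}. \qed

\begin{lemma}\label{lem::square}
For every $|p|\leq1$, we have $\int|M(p,q)|^2\dd q\lesssim\ell^C\delta^{D+2}$.
\end{lemma}

\textit{Proof.} Replace $q$ by $p+q$ and use~(E3). Since $\sigma_p\Omega\subseteq\{|y|\leq5\}$, expanding the square bounds the integral by $\iint|K(Z,Z')|\dd\overline\lambda(Z)\dd\overline\lambda(Z')$, where
\[
K(Z,Z')\ \defeq\ \int w(p+q)^2\,\Psi_\delta(\sigma_qZ)\,\overline{\Psi_\delta(\sigma_qZ')}\dd q.
\]
Write $q=(a,B)$ and $\vartheta\defeq\delta+|\nu^\perp\cdot\nu'|$. By symmetry, we need only consider pairs with $\beta(Z')\leq\beta(Z)=:\beta$.

\smallskip
\emph{Step 1: Cancellation.} The Fourier transform of $q\mapsto w(p+q)\Psi_\delta(\sigma_qZ)$ is supported within distance $1$ of the frequencies
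\[
\delta^{-1}\bigl(v,\ vz^\tr+\nu\xi^\tr\bigr),\qquad1\leq|\nu^\perp\cdot v|\leq2,\quad|\nu\cdot v|\leq1,\quad|\xi|\leq1.
\]
If the supports for $Z$ and $Z'$ meet, then $v-v'=O(\delta)$ and
\[
v(z-z')^\tr\ =\ \nu'\xi'^\tr-\nu\xi^\tr+O(\delta).
\]
Multiply from the left by $(\nu^\perp)^\tr$. By Plancherel's theorem, we conclude that
\begin{equation}\label{eq::cancel}
K(Z,Z')\neq0\qquad\Longrightarrow\qquad|z-z'|\lesssim\vartheta.
\end{equation}

\emph{Step 2: Size.} Put $L\defeq\ell^3$. By the decay of $b$, $\phi$, and $w$, the integral defining $K$ can be restricted, with an error $O(\delta^{D+2})$, to those $q$ for which $|q|\leq L$ and
\begin{equation}\label{eq::window}
|y-a-Bz|,\quad|y'-a-Bz'|,\quad|\zeta+B^\tr\nu|,\quad|\zeta'+B^\tr\nu'|\ \leq\ L\delta.
\end{equation}
This error is harmless, since $\overline\lambda$ has bounded mass. The last two inequalities imply
\begin{equation}\label{eq::row}
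(\nu^\perp\cdot\nu')\,B^\tr\nu^\perp\ =\ (\nu\cdot\nu')\,\zeta-\zeta'+O(L\delta).
\end{equation}
Together with $|B|\leq L$, this confines $B^\tr\nu^\perp$ to a ball of radius $O(L\delta/\vartheta)$. The vector $B^\tr\nu$ lies in a ball of radius $L\delta$, and so does $a$ once $B$ is given. The restricted integral is therefore $O\bigl((L\delta)^D\vartheta^{-m}\bigr)$.

\smallskip
\emph{Step 3: Summation.} Suppose that $K(Z,Z')\neq0$ and that some $q$ with $|q|\leq L$ satisfies~\eqref{eq::window}. Then $|B^\tr\nu|\lesssim L\beta$, and~\eqref{eq::row} gives $\vartheta|B|\lesssim L\beta$. Since $y'-y=B(z'-z)+O(L\delta)$, it follows from~\eqref{eq::cancel} that
\[
|y'-y|\ \lesssim\ L\beta\qquad\text{and}\qquad|\nu\cdot(y'-y)+\zeta\cdot(z'-z)|\ \lesssim\ L\delta.
\]
For fixed $Z$ and $z'$, the point $y'$ thus lies in a strip of width $O(L\delta)$ and within distance $O(L\beta)$ of $y$. By~\eqref{eq::mass1}, the $\overline\lambda_{z'}$-mass of this set is
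\[
\lesssim\ \ell^2L^2\,\frac{\delta\beta}{\delta+|y|}.
\]
Indeed, if $\delta+|y|$ exceeds a large multiple of $L\beta$, the density in~\eqref{eq::mass1} is comparable to $1/(\delta+|y|)$ on a set of area $O(L^2\delta\beta)$. Otherwise, we use that its integral over the strip is $O(\ell L\delta)$.

For $\vartheta$ in a fixed dyadic range, integration over $|z'-z|\lesssim\vartheta$ cancels the factor $\vartheta^{-m}$ from Step~2. There are $O(\ell)$ such ranges. Consequently,
\[
\iint|K|\dd\overline\lambda\dd\overline\lambda\ \lesssim\ \delta^{D+2}+\ell^C\delta^{D+1}\int\frac\beta{\delta+|y|}\dd\overline\lambda,
\]
and~\eqref{eq::mass2} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm::poly}(a)}

For $|p|\leq1$, let $J(p,q)$ equal $\eps^{-D}$ if $|q-p|\leq\eps$ and zero otherwise. Young's inequality gives $\|J\|_{\mathrm{op}}\lesssim1$. Lemmas~\ref{lem::diagonal}, \ref{lem::rank}, and~\ref{lem::square} now yield
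\[
\delta\ \lesssim\ \operatorname{Re}\iint MJ\ \lesssim\ \sqrt n\ \ell^C\delta^{D/2+1}.
\]
As $\delta\asymp\eps$ and $D=2(d-2)$, this is the asserted bound. \qed

\section{Linear Polyhedral Approximation}\label{sec::upper}

This section proves Theorem~\ref{thm::poly}(b). We describe support functions by their values on the boundary $\partial\mathbb Q$ of the cube $\mathbb Q\defeq[-1,1]^d$.

\subsection{From Decomposed Hessians to Polytopes}

The following lemma shows that a linear rank-one decomposition of the Hessian is the only additional information that a class of polytopes needs to carry.

\begin{lemma}\label{lem::polyhedral}
Let $\mathbb D$ be a finite set of nonzero rational vectors in $\R^d$, and let $\Theta\subseteq\R^n$ be compact. Let $\varphi_\theta\in C^3(\R^d)$ and $\lambda_{e,\theta}\in C(\partial\mathbb Q)$, $e\in\mathbb D$, depend affinely on $\theta$. Suppose that, for all $\theta\in\Theta$ and $u\in\partial\mathbb Q$,
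\[
\lambda_{e,\theta}(u)\geq0,\qquad\nabla^2\varphi_\theta(u)=\sum_{e\in\mathbb D}\lambda_{e,\theta}(u)\,ee^\tr,\qquad\varphi_\theta(u)>u\cdot\nabla\varphi_\theta(u).
\]
Then, for every $\eps>0$, there are polytopes $\mathbb X_\theta$, $\theta\in\Theta$, whose support functions depend affinely on $\theta$ and satisfy $|h_{\mathbb X_\theta}-\varphi_\theta|\leq\eps$ on $\partial\mathbb Q$.
\end{lemma}

\textit{Proof.} Constants in this proof may depend on all the data, but they are uniform in $\theta$, which we suppress. By rescaling and adding zero coefficients, we may assume that $\mathbb D\subseteq\Z^d$ and that $\mathbb D$ contains the coordinate vectors.

Let $q$ be the piecewise linear interpolant of $s^2/2$ at the integers. Then $\varpi(s)\defeq q(s)-s^2/2$ is $1$-periodic. The linearity domains of $\sum_eq(e\cdot x)$ are the cells of the arrangement $\{e\cdot x\in\Z\}$. Each cell lies in a unit cube, so its vertices are distinct modulo $2\Z^d$. Perturb the values at the vertices by small, generic, $2\Z^d$-periodic numbers, and take the lower convex hull over each cell. This gives a periodic triangulation $\mathcal T$ that refines the arrangement, and a continuous function $\psi$ that is affine on its simplices and strictly convex across each wall. Translation by an element of $2\Z^d$ changes $\psi$ by an affine function. Its gradient jumps are therefore bounded below by some $c>0$. Moreover, $|\nabla\psi(x)|\lesssim1+|x|$.

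Let $\mu>0$ be small, and let $1/t$ be a large integer. Then $\partial\mathbb Q$ is a subcomplex of $t\mathcal T$. At its vertices, set
\[
h(u)\ \defeq\ \varphi(u)+t^2\sum_e\lambda_e(u)\,\varpi(e\cdot u/t)+\mu t^2\psi(u/t).
\]
Interpolate affinely on the simplices of $\partial\mathbb Q$ and extend by positive homogeneity. The function $h$ is piecewise linear and depends affinely on $\theta$. On $\partial\mathbb Q$, we have $h-\varphi=O(\mu)+o(1)$ as $t\to0$. It remains to show that $h$ is convex.

Fix a vertex $u_0\in\partial\mathbb Q$, let $\varphi_0$ be the second-order Taylor polynomial of $\varphi$ at $u_0$, and define on $\R^d$
\[
F(u)\ \defeq\ \varphi_0(u)+t^2\sum_e\lambda_e(u_0)\,\varpi(e\cdot u/t)+\mu t^2\psi(u/t).
\]
By the Hessian identity, the first two terms add up to $t^2\sum_e\lambda_e(u_0)\,q(e\cdot u/t)$ plus an affine function. Thus, $F$ is convex and piecewise affine on $t\mathcal T$, with gradient jumps of at least $c\mu t$. At those vertices of the star of $u_0$ that lie in $\partial\mathbb Q$, we have $h-F=o(t^2)$, uniformly in $u_0$. Replace the values of $F$ at these vertices by those of $h$. This changes the gradients by $o(t)$ and therefore preserves convexity for small $t$.

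On the star, the modified function is then the maximum of its affine pieces $x_i\cdot u+c_i$, and it agrees with $h$ on $\partial\mathbb Q$. We have
\[
x_i=\nabla\varphi(u_0)+O(\mu)+o(1),\qquad c_i=\varphi(u_0)-u_0\cdot\nabla\varphi(u_0)+O(\mu)+o(1).
\]
All $c_i$ are therefore positive if first $\mu$ and then $t$ are small enough. On the cone over the open star of $u_0$ in $\partial\mathbb Q$,
\[
h(u)\ =\ \max_i\ \bigl(x_i\cdot u+c_i\|u\|_\infty\bigr),
\]
and the right side is convex. These open cones cover $\R^d\setminus\{0\}$. Hence, $h$ is convex on all lines that miss the origin and, by continuity, on $\R^d$. \qed

\subsection{An Economical Decomposition}

Decompositions of uniformly positive definite matrix fields along fixed directions go back to Motzkin and Wasow~\cite{Motzkin1953}. Our Hessians are badly conditioned and require many directions. The saving comes from a trade-off: where many directions are needed, their coefficients vary slowly. To establish it, we smooth with the logarithmic Laplace transform, whose self-concordance is the basis of the entropic barrier~\cite{Bubeck2019}.

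Assume that $\eps$ is a power of two. For dyadic $s\in[\eps,2]$, let $\mathbb D_s$ consist of the vectors in $2\mathbb Q$ with one coordinate equal to $\pm1$, another one in $c_0s\Z$, and the remaining $d-2$ in $c_0\eps\Z$. Here, $c_0>0$ is a small rational constant. Then
\begin{equation}\label{eq::directions}
\#\mathbb D_s\ \lesssim\ s^{-1}\eps^{-(d-2)}.
\end{equation}
A \emph{type} is a triple $\iota=(e,s,s')$ with dyadic $\eps\leq s\leq s'\leq2$ and $e\in\mathbb D_s$. A vector is \emph{short} for this type if it is parallel to $e$ with length at most $\eps/s'$, or orthogonal to $e$ with length at most $\eps/s$.

\begin{lemma}\label{lem::decomposition}
Fix an integer $r\geq3$. For every $\mathbb Y\in\mathfrak C^d$ with $\mathbb Y\subseteq\mathbb B$, there are smooth functions $f$ and $\lambda_\iota\geq0$ with the following properties on $2\mathbb Q$. The constants depend only on $d$ and $r$.
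\begin{enumerate}[label=(\roman*)]
\item $|f-h_{\mathbb Y}|+|f-u\cdot\nabla f|\lesssim\eps\ell$, and $|\nabla^jf|\lesssim\eps^{1-j}$ for $1\leq j\leq r$.
\item $\eps\nabla^2f=\sum_\iota\lambda_\iota\,ee^\tr$, where the sum runs over all types $\iota=(e,s,s')$.
\item $\lambda_\iota\lesssim1$, and $\lambda_\iota$ vanishes outside the slab $\{|e\cdot u|\leq C\eps\ell/s'\}$.
\item Derivatives of $\lambda_\iota$ of order $j\leq r$ along short vectors are $O(\lambda_\iota^{1-j/r})$.
\end{enumerate}
\end{lemma}

\textit{Proof.} \emph{Step 1: Smoothing.} Put $\mathbb Y_\eps\defeq\mathbb Y+\eps\mathbb B$ and
\[
f(u)\ \defeq\ \eps\log\left(\frac1{\operatorname{vol}(\mathbb Y_\eps)}\int_{\mathbb Y_\eps}\exp(u\cdot x/\eps)\dd x\right)+\frac\eps2|u|^2.
\]
Let $X$ be a random point of $\mathbb Y_\eps$ with density proportional to $\exp(u\cdot x/\eps)$. Then $\nabla f=\mathrm EX+\eps u$, and
\[
\Sigma(u)\ \defeq\ \eps\nabla^2f(u)\ =\ \operatorname{Cov}(X)+\eps^2I
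\]
satisfies $\eps^2I\preceq\Sigma\preceq4I$. For $u\in2\mathbb Q$, we have $u\cdot x\leq h_{\mathbb Y}(u)+O(\eps)$ on $\mathbb Y_\eps$, and $u\cdot x\geq h_{\mathbb Y}(u)-O(\eps)$ on a ball of radius $\eps$ in $\mathbb Y_\eps$. Hence, $|f-h_{\mathbb Y}|\lesssim\eps\ell$, and the event $u\cdot X\leq h_{\mathbb Y}(u)-\eps t$ has probability $O(\eps^{-d}\exp(-t))$. It follows that $\mathrm E\,|u\cdot X-h_{\mathbb Y}(u)|^2\lesssim\eps^2\ell^2$. This proves the first part of~(i), as well as
\begin{equation}\label{eq::radial}
u^\tr\Sigma(u)\,u\ \lesssim\ \eps^2\ell^2.
\end{equation}
The derivatives of $\Sigma$ of order $j\geq1$ are $\eps^{-j}$ times the cumulants of $X$ of order $j+2$. Since $X$ is log-concave, every $L^k$ norm of a centered linear form in $X$ is at most $C_k$ times its $L^2$ norm~\cite{Borell1974}. H\"older's inequality therefore gives
\begin{equation}\label{eq::concordance}
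\bigl|\Sigma^{-1/2}\,(\partial_{\xi_1}\cdots\partial_{\xi_j}\Sigma)\,\Sigma^{-1/2}\bigr|\ \lesssim\ \prod_{i=1}^j\frac{|\Sigma^{1/2}\xi_i|}\eps,\qquad j\leq r.
\end{equation}
This also proves the second part of~(i).

\smallskip
\emph{Step 2: Directions.} Take the $d(d+1)/2$ edge vectors $w_i$ of a regular simplex. Scale them so that $\sum_iw_iw_i^\tr=I$, and rotate them so that their first coordinates are nonzero. The matrices $w_iw_i^\tr$ form a basis of the symmetric matrices. There is thus a constant $c_1\in(0,\frac12)$ with the following property. If $|w_i'-w_i|\leq c_1$ for all $i$, then the first coordinate of each $w_i'$ has modulus at least $c_1$, and every symmetric matrix $H$ has a representation
\begin{equation}\label{eq::basis}
H=\sum_i\gamma_i(H)\,w_i'w_i'^\tr,\qquad\text{with}\quad\tfrac12\leq\gamma_i(H)\leq2\quad\text{if }|H-I|\leq c_1,
\end{equation}
where the $\gamma_i$ are uniformly bounded linear forms.

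Let $U$ have orthogonal columns of lengths $2\geq s_1\geq\cdots\geq s_d\geq\eps$. Let $s$ and $s'$ be $s_2$ and $s_1$, rounded down to powers of two. We claim that each $w_i'$ can be chosen such that
\begin{equation}\label{eq::rounding}
Uw_i'=\varsigma_ie_i\qquad\text{with}\quad e_i\in\mathbb D_s,\quad\varsigma_i\asymp s'.
\end{equation}
Let $x\defeq Uw_i/\|Uw_i\|_\infty$, and choose $k$ with $|x_k|=1$. Choose a unit vector $v$ in the span of the first two columns of $U$ with $v_k=0$. Some coordinate of $v$ has modulus at least $d^{-1/2}$. Adding $O(c_0s)\,v$ to $x$ moves this coordinate into $c_0s\Z$. A further change of size $O(c_0\eps)$ moves the remaining $d-2$ coordinates into $c_0\eps\Z$. The resulting vector $e_i\in\mathbb D_s$ satisfies $|U^{-1}(e_i-x)|\lesssim c_0$. Since $\varsigma_i\defeq\|Uw_i\|_\infty\asymp s_1\lesssim1$, the vector $w_i'\defeq\varsigma_iU^{-1}e_i$ is within $c_1$ of $w_i$ if $c_0$ is small. This proves the claim.

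Every vector $\xi$ that is short for $(e_i,s,s')$ satisfies
\begin{equation}\label{eq::short}
|U^\tr\xi|\ \lesssim\ \eps.
\end{equation}
This is clear if $|\xi|\leq\eps/s'$. If $\xi\perp e_i$, then $w_i'\cdot U^\tr\xi=0$. The first coordinate of $U^\tr\xi$ is then bounded by a constant times the largest of the others, and these are at most $s_2|\xi|\lesssim\eps$.

\smallskip
\emph{Step 3: Localization.} Equip the positive definite matrices with their congruence-invariant Riemannian metric. Let $\chi$ be a smooth function with values in $[0,1]$ that is supported in $\{|H-I|<c_1\}$ and equals $1$ on a metric ball of radius $c_2$ around $I$. Choose a maximal $c_2$-separated set of matrices $U_\alpha U_\alpha^\tr$ in $\{\eps^2I\preceq\Sigma\preceq4I\}$, with each $U_\alpha$ as in Step~2. Put
\[
H_\alpha(u)\defeq U_\alpha^{-1}\Sigma(u)U_\alpha^{-\tr},\qquad\chi_\alpha(u)\defeq\frac{\chi(H_\alpha(u))^r}{\sum_{\alpha'}\chi(H_{\alpha'}(u))^r}.
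\]
The denominator is at least $1$. By a volume comparison in this homogeneous space, only $O(1)$ of its terms are nonzero near any point. Equations~\eqref{eq::basis} and~\eqref{eq::rounding} give
\[
\Sigma\ =\ \sum_{\alpha,i}\varsigma_{\alpha,i}^2\,\chi_\alpha\,\gamma_{\alpha,i}(H_\alpha)\ e_{\alpha,i}e_{\alpha,i}^\tr.
\]
Let $\lambda_\iota$ be the sum of the scalar coefficients of all terms of type $\iota$. Then~(ii) holds, and $0\leq\lambda_\iota\lesssim1$.

On the support of $\chi_\alpha$, the matrices $\Sigma(u)$ and $U_\alpha U_\alpha^\tr$ are comparable. Thus,~\eqref{eq::radial} gives $|U_\alpha^\tr u|\lesssim\eps\ell$, and~\eqref{eq::rounding} implies~(iii). On the same support,~\eqref{eq::concordance} and~\eqref{eq::short} show that all $H_{\alpha'}$ contributing to the denominator have bounded derivatives along short vectors. The coefficient with index $(\alpha,i)$ is therefore $\varsigma_{\alpha,i}^2\chi(H_\alpha)^r$ times a function that is $\asymp1$ and has bounded derivatives along these vectors. Its derivatives of order $j$ are $O(\varsigma_{\alpha,i}^2\chi(H_\alpha)^{r-j})$. Since $\varsigma_{\alpha,i}\lesssim1$, this proves~(iv). \qed

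\subsection{Proof of Theorem~\ref{thm::poly}(b)}

Fix $\eta\in(0,1)$ and $r\defeq\lceil2(d+3)/\eta\rceil$. Constants may now depend on $\eta$.

\smallskip
\emph{Step 1: Variables.} For a type $\iota=(e,s,s')$, tile $\R^d$ by a lattice of boxes with side $\eps^{1+\eta}/s'$ along $e$ and side $\eps^{1+\eta}/s$ in the orthogonal directions. Take a smooth partition of unity consisting of rescaled translates of one fixed nonnegative bump, supported in the doubled boxes. Keep a box if its closed double meets the intersection of $\partial\mathbb Q$ with the slab in Lemma~\ref{lem::decomposition}(iii). Attach to each kept box a polynomial of degree below $r$, in the coordinates that identify the doubled box with $[-1,1]^d$. Let $\lambda_{\iota,\theta}$ be the sum of these polynomials times their bumps. Define $f_\theta$ in the same way from cubes of side $\eps^{1+\eta}$ whose closed doubles meet $\partial\mathbb Q$. The vector $\theta\in\R^n$ collects all polynomial coefficients.

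The relative boundary of $\mathbb Q\cap e^\perp$ has dimension $d-2$ and can be covered by $O((s/\eps)^{d-2})$ balls of radius $\eps/s$. The part of $\partial\mathbb Q$ in the slab lies within $O(\eps\ell/s)$ of this boundary, and the slab meets $O(\ell\eps^{-\eta})$ layers of boxes. Each type thus has $O((\ell\eps^{-\eta})^d(s/\eps)^{d-2})$ kept boxes. By~\eqref{eq::directions} and $d\geq3$,
\begin{equation}\label{eq::count}
n\ \lesssim\ \eps^{-(1+\eta)(d-1)}+(\ell\eps^{-\eta})^d\sum_{s,s'}s^{d-3}\eps^{-2(d-2)}\ \lesssim\ \eps^{-2(d-2)-2d\eta}.
\end{equation}

\emph{Step 2: Constraints.} Put $R_\theta\defeq\eps\nabla^2f_\theta-\sum_\iota\lambda_{\iota,\theta}\,ee^\tr$. Let $N$ be the number of monomials of degree below $r$, and let $C_0$ be a large constant. Define a polytope $\Theta$ by the following linear inequalities.
\begin{enumerate}[label=(C\arabic*)]
\item $\|\theta\|_\infty\leq C_0$.
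\item In each polynomial belonging to some $\lambda_{\iota,\theta}$, the constant coefficient is at least $N$ times the modulus of every other coefficient.
\item At the nodes of a uniform grid of spacing $\asymp\eps^{1+2\eta}$ on each facet of $\mathbb Q$, the entries of $R_\theta$ have modulus at most $\eps^3$, and $|f_\theta-u\cdot\nabla f_\theta|\leq C_0\eps\ell$.
\end{enumerate}
Their number also satisfies the final bound in~\eqref{eq::count}.

\smallskip
\emph{Step 3: Approximation.} Let $\mathbb Y\subseteq\mathbb B$, and take $f$ and $\lambda_\iota$ from Lemma~\ref{lem::decomposition}. Choose $\theta$ to consist of the Taylor polynomials of $f$ and of $\lambda_\iota+\eps^{d+3}$ at the centers of the boxes. All doubled boxes lie in $2\mathbb Q$, and~(C1) holds. By~(iv), a Taylor coefficient of $\lambda_\iota$ of order $j\geq1$ has modulus
\[
\lesssim\ \eps^{\eta j}\lambda_\iota^{1-j/r}\ \leq\ \eps^{\eta j-(d+3)j/r}\,(\lambda_\iota+\eps^{d+3})\ \leq\ \eps^{\eta/2}\,(\lambda_\iota+\eps^{d+3}).
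\]
Thus,~(C2) holds for small $\eps$. At a point of $\partial\mathbb Q$ where $\lambda_\iota\neq0$, the kept bumps sum to one by~(iii). Taylor's theorem therefore gives $|\lambda_{\iota,\theta}-\lambda_\iota|\lesssim\eps^{d+3}$ on $\partial\mathbb Q$. Similarly, by~(i), the difference $f_\theta-f$ and its first two derivatives are $O(\eps^{\eta r-3})=O(\eps^4)$ there. As there are $O(\ell\eps^{1-d})$ types,~(ii) gives $|R_\theta|\lesssim\ell\eps^4$. Together with~(i), this proves~(C3). Hence, $\theta\in\Theta$ and $|f_\theta-h_{\mathbb Y}|\lesssim\eps\ell$ on $\partial\mathbb Q$.

\smallskip
\emph{Step 4: Convexity.} Now let $\theta\in\Theta$ be arbitrary. Condition~(C2) implies $\lambda_{\iota,\theta}\geq0$. By~(C1), the derivatives of order $j$ of the functions in~(C3) are bounded on $\partial\mathbb Q$ by $C_j\eps^{-C-(1+\eta)j}$, where $C$ does not depend on $j$. Local tensor-product Lagrange interpolation at the grid nodes, of a sufficiently high fixed degree, thus reproduces these functions with an error $O(\eps^3)$. The bounds in~(C3) consequently hold on all of $\partial\mathbb Q$, up to a constant factor. Put
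\[
\varphi_\theta(u)\ \defeq\ f_\theta(u)+\frac\eps2|u|^2+C_1\eps\ell.
\]
For large $C_1$, we have $\varphi_\theta>u\cdot\nabla\varphi_\theta$ on $\partial\mathbb Q$. Moreover,
\[
\eps\nabla^2\varphi_\theta\ =\ \sum_\iota\lambda_{\iota,\theta}\,ee^\tr+\eps^2\bigl(I+\eps^{-2}R_\theta\bigr).
\]
Expand the last term by~\eqref{eq::basis}, with fixed rational vectors $w_i'$. Its coefficients are continuous in $u$, affine in $\theta$, and positive on $\partial\mathbb Q$. Lemma~\ref{lem::polyhedral} now provides polytopes $\mathbb X_\theta$ whose support functions are affine in $\theta$ and within $\eps$ of $\varphi_\theta$ on $\partial\mathbb Q$.

The family
\[
\{\,\alpha\mathbb X_\theta+x\mid\alpha\geq0,\ \theta\in\Theta,\ x\in\R^d\,\}
\]
is linearly parameterized by $(\alpha\theta,\alpha,x)$. Its parameter cone is obtained by homogenizing (C1)--(C3). The family is closed, being a linear image of a polyhedral cone, and it is $O(\eps\ell)$-dense by Step~3. Lemma~\ref{lem::structure} puts it into the required form. Since $\eta$ was arbitrary, renaming $\eps$ and $\eta$ in~\eqref{eq::count} proves the theorem. \qed

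\subsection{Computational Scope}

The matrix $E$ is given explicitly by (C1)--(C3) and does not involve the triangulation of Lemma~\ref{lem::polyhedral}. That triangulation can be extremely fine. The construction is therefore suited to formulations that access a set through its support function, such as the one below, and not to formulations that assign a variable to every vertex. Support values can be read from $\varphi_\theta$ up to the error allowed in Lemma~\ref{lem::polyhedral}. The map from a set $\mathbb Y$ to its parameter $\theta$ is nonlinear, and Corollary~\ref{cor::linear} shows that this cannot be avoided for $d\geq4$.

\section{Applications of Optimal Minkowski Classes}\label{sec::applications}

\subsection{Robust Control Invariant Sets}

Consider the system $x^+=Fx+Gu+w$ with compact convex state, input, and disturbance sets $\mathbb X$, $\mathbb U$, and $\mathbb W$. Assume that $\mathbb X,\mathbb W\subseteq\mathbb B$ and $0\in\mathbb W$. A set $\mathbb Y\in\mathfrak C^d$ with $\mathbb Y\subseteq\mathbb X$ is robust control invariant if every $x\in\mathbb Y$ admits an input $u\in\mathbb U$ with $Fx+Gu+\mathbb W\subseteq\mathbb Y$. This holds if and only if some $\mathbb V\in\mathfrak C^d$ satisfies
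\begin{equation}\label{eq::rci}
h_{\mathbb Y}(p)\leq h_{\mathbb X}(p),\qquad h_{\mathbb V}(p)+h_{\mathbb W}(p)\leq h_{\mathbb Y}(p),\qquad h_{\mathbb Y}(F^\tr p)\leq h_{\mathbb V}(p)+h_{\mathbb U}(-G^\tr p)
\end{equation}
for all unit vectors $p$. For necessity, take $\mathbb V=\{v\mid v+\mathbb W\subseteq\mathbb Y\}$. Let $\mathcal G$ be a Minkowski-convex objective that is $1$-Lipschitz with respect to $d_{\mathrm H}$, and let $\mathcal G^\star$ be its infimum over these invariant sets. Put $\Lambda\defeq5+2|F|+\max_{u\in\mathbb U}|Gu|$.

\begin{proposition}\label{prop::rci}
Let $\mathfrak X$ be an $\eps$-dense Minkowski class with $\eps\leq\frac12$. Minimize $\mathcal G(\mathbb Y)$ over $\mathbb Y,\mathbb V\in\mathfrak X$, subject to~\eqref{eq::rci} with slack $\Lambda\eps$ at the points of an $\eps$-net of the unit sphere. Then every feasible $\mathbb Y$ is robust control invariant. If some pair in $\mathfrak C^d$ satisfies~\eqref{eq::rci} everywhere with slack $\rho\geq2\Lambda\eps$, the optimal value is at most $\mathcal G^\star+(2+4\Lambda/\rho)\,\eps$.
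\end{proposition}

\textit{Proof.} A feasible pair satisfies $h_{\mathbb V}\leq h_{\mathbb Y}\leq1$ on the net, so both sets lie in $2\mathbb B$. The difference of the two sides of each inequality is then $\Lambda$-Lipschitz in $p$, and~\eqref{eq::rci} holds everywhere.

For the second claim, take any pair satisfying~\eqref{eq::rci}. Form its Minkowski combination with the strictly feasible pair, giving the latter the weight $t=2\Lambda\eps/\rho$. The new pair lies in $\mathbb B$ and has slack $2\Lambda\eps$, and the objective has increased by at most $2t$. Now replace both sets by members of $\mathfrak X$ within distance $2\eps$. This costs at most $\Lambda\eps$ in slack and $2\eps$ in the objective. \qed

\medskip
The net contributes $O(\eps^{-(d-1)})$ linear inequalities. With the class of Theorem~\ref{thm::poly}, one thus optimizes over invariant polytopes subject to $O(\eps^{-2(d-2)-\eta})$ linear inequalities. With the class of Theorem~\ref{thm::general}, there are $O(\eps^{-(d-1)})$ variables and constraints. For $d=3$, these are linear and second-order cone constraints.

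\subsection{Adversarial Convex Bodies}

For a Minkowski class $\mathfrak X$ that contains all singletons, let $\gamma$ be the supremum of $\dist(\mathbb Y,\mathfrak X)/\diam(\mathbb Y)$ over all $\mathbb Y\in\mathfrak C^d$ of positive diameter. Maximizers are called adversarial in~\cite{HMV}, where it is asked whether they can be chosen polyhedral and of bounded complexity. The classical Helly argument from Chebyshev approximation gives an answer in terms of the dimension.

\begin{proposition}
If $\dim(\mathfrak X)=n$ and $\gamma>0$, some polytope with at most $n+1$ vertices is adversarial for $\mathfrak X$.
\end{proposition}

\textit{Proof.} Let $0<\gamma'<\gamma$. Choose $\mathbb Y\ni0$ of diameter $1$ with $\dist(\mathbb Y,\mathfrak X)>\gamma'$. For unit vectors $u$, the closed convex sets
\[
\{\,h_{\mathbb X}\mid\mathbb X\in\mathfrak X,\ |h_{\mathbb X}(u)-h_{\mathbb Y}(u)|\leq\gamma'\,\}
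\]
lie in a space of dimension $n$ and have no common point. Finitely many of them have a bounded intersection, because finitely many evaluations determine an element of this space. By compactness and Helly's theorem, at most $n+1$ of them have no common point. The convex hull of support points of $\mathbb Y$ in these directions has diameter at most $1$ and distance at least $\gamma'$ from $\mathfrak X$. As $\gamma'\to\gamma$, a subsequence of these polytopes converges. The limit has distance at least $\gamma$ from $\mathfrak X$, so it is not a singleton, and it is adversarial. \qed

\medskip
For a configuration-constrained class $\mathfrak P(A,\one)$, the dimension is at most the number of rows of $A$. At the level of exponents, much simpler sets already force the optimal rates: the proof of Theorem~\ref{thm::general}(a) uses only segments, and that of Theorem~\ref{thm::poly}(a) for $d\geq4$ uses only triangles. Segments would not suffice in the latter case, since zonotopes with $O(\eps^{-(d-1)})$ fixed generator directions approximate all of them.

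\section{Conclusion}

A universal Minkowski class needs $\Theta(\eps^{-(d-1)})$ variables, and it needs $\eps^{-2(d-2)+o(1)}$ variables if its members are polytopes and $d\geq3$. In both cases, a comparable number of constraints suffices to describe the class and to certify robust control invariance. From dimension four on, no template design and no restriction of the offsets allows configuration-constrained polytopes to match the worst-case rate of smooth sets. The reason is that every linear parameterization of polytopes also parameterizes their edge measures.

Two questions remain open. The first is whether the factor $\eps^{-o(1)}$ in Theorem~\ref{thm::poly} can be removed. The second is how few facets a template can have while retaining the optimal number of variables.

\end{document}
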